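# Closing Jensen's Gap in the Stochastic Volatility Model: Sharp Bounds for Autoregressive Variational Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under standard regularity conditions, variational estimation in a state space model is consistent if Jensen's gap is negligible relative to the sample size $n$. We determine how rich an autoregressive variational family must be to meet this requirement in the stationary log-normal stochastic volatility model, with fixed parameters and nonzero persistence. The families generate the states one at a time, in a data-independent order. Each conditional law is chosen, by an arbitrary rule, from a fixed class of dimension $d$, where dimension is measured by covering numbers. In large samples, the smallest attainable gap per observation is $\exp\{-\Theta(d^2)\}$. Thus no Gaussian family, and no autoregressive flow of bounded dimension, closes the gap. Dimension of order $\sqrt{\log n}$ is necessary and sufficient for the total gap to vanish. The rate $\exp\{-\Theta(d^2)\}$ also governs the total variation error of one-step-ahead forecasts.

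## 1 Introduction

State space models (SSMs) describe a time series through a latent Markov chain and a vector of global parameters. Variational Bayes (VB) replaces the posterior of the states by a member of a tractable family. This replaces the log-likelihood by a lower bound, and the difference between the two is called Jensen's gap.

Frazier, Loaiza-Maya and Martin (2021; FLM hereafter) show, under regularity conditions, that the variational point estimator is consistent if the gap at the true parameter is $o_p(n)$. Their analytical example of failure uses a Gaussian family with mean fixed at zero in a linear Gaussian model, where the unrestricted Gaussian family has no gap at all. They end by suggesting that normalising or autoregressive flows may be flexible enough for accurate inference. This leaves open whether their condition can be met in a nonlinear model by a better choice of family, and at what cost.

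Other negative results also concern particular families. Wang and Titterington (2004) treat mean-field approximations, and Smith, Trippe and Linderman (2026) treat simulation-free approximations to a linear diffusion. Positive results for the backward factorization of Campbell et al. (2021) take the accuracy of the variational kernels as an input (Chagneux et al., 2022; Gassiat and Le Corff, 2023).

In filtering theory, exact finite-dimensional filters are known to be exceptional (Hazewinkel, Marcus and Sussmann, 1983; Ferrante and Runggaldier, 1990). Emerson (2026) obtains such obstructions for quantum filters from the rank of a derivative with respect to past data. Closest to our lower bound is Feng and Meng (2026). They combine the Kullback–Leibler chain rule with a small-ball estimate to obtain sharp memory bounds for two-state hidden Markov models with finite alphabets. We use the same reduction. In our setting, however, the filter is infinite-dimensional, and the rate depends on how the small-ball estimate deteriorates with dimension.

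This paper makes three contributions, all for the stochastic volatility (SV) model. First, we prove that every autoregressive family with $d$-dimensional conditional laws leaves a gap of at least $ne^{-Cd^2}$ in large samples. Second, we construct an explicit family that attains $Cne^{-cd^2}$. Third, we derive the consequences for the global parameters and for prediction. We are not aware of earlier matching bounds on Jensen's gap for such families in a nonlinear SSM.

We write $z_1^n=(z_1,\dots,z_n)$. KL, TV and $W_p$ denote Kullback–Leibler divergence, total variation distance and Wasserstein distance. The positive constants $c$ and $C$ may change from line to line and, unless stated otherwise, depend only on the true parameter. Proofs are in the Appendix.

## 2 Stochastic volatility: exact inference

Let $\eta_t,u_t$ be independent standard normal variables, and let

$$
X_{t+1}=\rho X_t+\sigma\eta_{t+1},\qquad Y_t=\exp\{(\mu+X_t)/2\}\,u_t,\qquad X_1\sim N(0,\tau), \tag{1}
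$$

where $\tau=\sigma^2/(1-\rho^2)$ and $\theta=(\mu,\rho,\sigma)$. This is the volatility component of the model in FLM's numerical study. The process $(X_t,Y_t)$ is stationary and reversible. We maintain the following assumption throughout.

**Assumption 2.1.** The data follow (1) at a fixed $\theta_0$ with $\sigma>0$ and $0<|\rho|<1$.

Put $V_t=Y_t^2e^{-\mu}/2$ and $Z_t=\log V_t$, and disregard the null event that some $Y_t$ is zero. The signs of the observations carry no information. The density of $V_t$ given $X_t=x$ is

$$
\Gamma(1/2)^{-1}v^{-1/2}\exp\{-x/2-ve^{-x}\},\qquad v>0, \tag{2}
$$

which is log-concave in $x$.

The state posterior $\pi(x_1^n|\theta,y_1^n)$ can be generated backwards in time. Its factors are $\pi_t(\cdot|\xi)$, the law of $X_t$ given $y_1^t$ and $X_{t+1}=\xi$. For $t=n$ the conditioning on $\xi$ is absent.

## 3 Stochastic volatility: variational inference

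### 3.1 Overview

Fix an ordering of $\{1,\dots,n\}$, and let $S_t$ be the set of indices that precede $t$. Fix also a class $\mathcal R$ of probability laws on $\mathbb R$. Both may depend on $n$ and $\theta_0$, but not on the data.

Let $\mathcal Q(\mathcal R)$ consist of all laws $q$ on $\mathbb R^n$ under which the conditional law of $x_t$ given $x_{S_t}$ lies in $\mathcal R$, almost surely, for every $t$. The smallest Jensen's gap over this family is

$$
\Upsilon_n(\theta,\mathcal R)=\inf_{q\in\mathcal Q(\mathcal R)}\mathrm{KL}\{q\,\|\,\pi(\cdot|\theta,y_1^n)\}.
$$

The condition in Lemma 3.1 of FLM is $\Upsilon_n(\theta_0,\mathcal R)/n=o_p(1)$.

The member of $\mathcal R$ used at time $t$ may depend in any measurable way on all the data and all previously generated states. In the language of flows, we restrict the scalar transformation and leave the conditioning network arbitrary.

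To measure the size of $\mathcal R$, let $F_r$ be the distribution function of $r$, let $\omega$ be the standard Cauchy density, and set

$$
D(r,r')=\int|F_r(x)-F_{r'}(x)|\,\omega(x)\,dx .
$$

Note that $D\le\min(\mathrm{TV},W_1)$.

**Definition 3.1.** For an integer $d\ge2$, the class $\mathcal R$ has *dimension at most $d$* if, for every $\varepsilon\in(0,1]$, it can be covered by at most $(e^{d^2}/\varepsilon)^d$ balls of $D$-radius $\varepsilon$.

This includes any image of $[0,1]^d$ that is $e^{d^2}$-Lipschitz from the maximum norm to TV or $W_1$. It also includes the following classes, whose parameters are unbounded.

**Example 3.1 (Flows).** Let $\mathcal R$ consist of the laws with a continuous, strictly increasing quantile function of the form $\sum_{i=1}^d\lambda_i\varphi_i$, for fixed functions $\varphi_i$. Polynomial transformations and splines with fixed knots are of this type. Here $F_r(x)>u$ exactly when $x-\sum_i\lambda_i\varphi_i(u)>0$, so the distribution functions have pseudo-dimension at most $d$. By Haussler (1995), such a class has covering number at most $e(d+1)(2e/\varepsilon)^d$ in $L^1$ of any probability measure. Hence $\mathcal R$ has dimension at most $d$.

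**Example 3.2 (Gaussian families and mixtures).** By Example 3.1, the normal laws have dimension at most 2, as do the uniform laws on intervals. With $\mathcal R$ the normal laws, $\mathcal Q(\mathcal R)$ contains every nondegenerate Gaussian law on $\mathbb R^n$. It therefore contains the state approximations of Tan and Nott (2018) and Quiroz, Nott and Kohn (2018). Covering components and weights separately shows that mixtures of $k$ normal laws have dimension at most $3k$.

### 3.2 A lower bound on Jensen's gap

**Theorem 3.1.** *There is a constant $C$ such that, for every $n$, every ordering and every class $\mathcal R$ of dimension at most $d$,*

$$
\Pr\{\Upsilon_n(\theta_0,\mathcal R)\ge ne^{-Cd^2}\}\ge1-e^{Cd^2}/n .
$$

*Moreover, $\mathbb E\,\Upsilon_n(\theta_0,\mathcal R)\ge ne^{-Cd^2}$ whenever $n\ge Cd$.*

In particular, FLM's condition fails for every family in Examples 3.1 and 3.2, even with exact optimization and with $\theta_0$ known.

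The exponent arises as follows. During a run of small observations, the posterior is nearly Gaussian. The observation at lag $j$ perturbs the law of $X_t$ towards a copy of itself shifted by a multiple of $\rho^j$. The Jacobian of the first $m$ posterior moments with respect to $m$ observations is therefore essentially a Vandermonde determinant in $0,1,\rho,\dots,\rho^{m-1}$, which is at least $e^{-Cm^3}$ in absolute value. When $m$ is a suitable multiple of $d$, a $d$-dimensional class must be thickened by at least $e^{-Cm^2}$ to cover that much volume.

### 3.3 Attaining the bound

For $z\in\mathbb R^\ell$, let $\Lambda_\theta(a,z,\xi)$ be the law of $X_\ell$ given $X_0=a$, $Z_1^\ell=z$ and $X_{\ell+1}=\xi$. Either $a$ or $\xi$ may be the symbol $*$, meaning that the corresponding condition is omitted. Let $\mathcal R_k(\theta)$ consist of the mixtures

$$
\sum_{i=1}^k p_i\,\Lambda_\theta(a_i,z,\xi),\qquad a_i\in\mathbb R,\quad z\in\mathbb R^k,\quad \xi\in\mathbb R\cup\{*\}, \tag{3}
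$$

together with the laws $\Lambda_\theta(*,z,\xi)$ for $\ell\le k$, which serve the start of the sample. Each member has at most $3k$ real parameters, counting $z$ and $\xi$.

**Theorem 3.2.** *Use the ordering $n,n-1,\dots,1$.*

*(i) Let $\bar\rho<1$. There are constants $c,C$, depending only on $\bar\rho$, such that for all $k\ge3$, all $\theta$ with $|\rho|\le\bar\rho$, and every data set,*

$$
\Upsilon_n\{\theta,\mathcal R_k(\theta)\}\le Cne^{-ck^2}.
$$

*(ii) For every $d\ge2$ there is a class $\mathcal R$ of dimension at most $d$, not depending on $n$, with $\mathbb E\,\Upsilon_n(\theta_0,\mathcal R)\le Cne^{-cd^2}$.*

The class in (ii) is obtained by bounding the parameters in $\mathcal R_k(\theta_0)$ and adding the uniform laws. The proof of (i) uses only that the measurement density is positive and log-concave in the state. With the observations in place of $z$, it also applies to Poisson observations with a log link and to logistic observations.

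The usual forgetting argument keeps $k$ observations and gives an error exponential in $k$. The atoms in (3) also reproduce the $k-2$ components of the earlier history that are forgotten most slowly. What remains is forgotten at a rate proportional to $k$ over each of $k$ steps.

## 4 Implications

### 4.1 Inference on global parameters

For the family $\mathcal Q(\mathcal R)$, FLM's idealized variational posterior is

$$
\widehat q(\theta|y_1^n)\propto\pi(\theta|y_1^n)\exp\{-\Upsilon_n(\theta,\mathcal R)\}.
$$

**Corollary 4.1.**

*(i) There exist orderings and classes of dimension at most $d_n$ with $\Upsilon_n(\theta_0,\mathcal R)/n=o_p(1)$ if and only if $d_n\to\infty$.*

*(ii) For $\gamma\in(0,1]$, a gap of order $O_p(n^{1-\gamma})$ requires $\liminf_n d_n^2/\log n\ge c\gamma$. A gap of order $o_p(1)$ is attainable if $d_n\ge C\sqrt{\log n}$.*

*(iii) Suppose that $|\rho|\le\bar\rho<1$ on the parameter space $\Theta$ and that the exact posterior is proper. Let $\mathcal R=\bigcup_{\theta\in\Theta}\mathcal R_k(\theta)$, with $n\ge2$ and $k\ge C(\bar\rho)\sqrt{\log n}$. Then $\mathrm{TV}\{\widehat q(\cdot|y_1^n),\pi(\cdot|y_1^n)\}\le1/n$ for every data set.*

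Reducing the gap from $n$ to $n^{0.99}$ thus requires the same order of dimension as making it vanish. At that order, one family, with $3k+3$ parameters per conditional law, reproduces the exact posterior of $\theta$ asymptotically.

The lower bounds do not by themselves prove inconsistency for $\theta_0$, since a gap that is constant in $\theta$ would leave $\widehat q$ unchanged. They show that closing the gap cannot be the justification for any family of bounded dimension.

### 4.2 VB-based prediction

For a law $r$ on $\mathbb R$, let $r^+$ be the law of $Z_{n+1}$ obtained by drawing $X_n$ from $r$ and applying (1) at $\theta_0$. The exact predictive is $\pi_n^+$.

**Theorem 4.1.**

*(i) Let $\mathcal R$ have dimension at most $d$, and let $n\ge Cd$. Let $\widehat p_n$ be any forecast law for $Z_{n+1}$, based on $Y_1^n$, with values in $\mathcal R$ or in $\{r^+:r\in\mathcal R\}$. Then*

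$$
\mathbb E\,\mathrm{TV}(\pi_n^+,\widehat p_n)\ge e^{-Cd^2},\qquad \mathbb E\,\mathrm{KL}(\pi_n^+\|\widehat p_n)\ge e^{-Cd^2}.
$$

*(ii) For the class in Theorem 3.2(ii), some choice of $r_n\in\mathcal R$ based on $Y_1^n$ gives $\mathbb E\,\mathrm{TV}(\pi_n^+,r_n^+)\le Ce^{-cd^2}$.*

By data processing, the second bound in (i) also bounds from below the expected loss in logarithmic score for $Y_{n+1}$. A Gaussian approximation to the final state therefore incurs a predictive loss that does not vanish as $n$ grows, even when $\theta_0$ is known.

## 5 Discussion

In the SV model, the best Jensen's gap per observation among autoregressive families of dimension $d$ is $\exp\{-\Theta(d^2)\}$. This gives two answers to FLM's suggestion about flows. Enlarging the conditioning network cannot close the gap while the scalar transformation has bounded dimension. On the other hand, a well-chosen class of conditional laws need grow only very slowly with $n$.

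The results have limits. The two constants in the exponent are not matched. The lower bound uses rare runs of small observations, so it should not be read as a numerical estimate of the gap. It does not cover general compositions of flows with different orderings, or importance-weighted bounds. The upper bound is a statement about approximation, and we make no claim that (3) is computationally competitive. Whether every family of bounded dimension is inconsistent for some $\theta_0$ remains open.

## A Technical results

Call a law for consecutive states a *log-concave chain* if its density is proportional to the stationary AR(1) density times $\prod_s\psi_s(x_s)$, with each $\psi_s$ positive and log-concave. Such laws are Markov. The class is preserved by time reversal, by exponential tilting, by conditioning on states outside a subinterval, and, by Prékopa's theorem, by marginalizing to a subinterval. By (2), it contains the state posterior.

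The proofs below rely on four lemmas, stated and proved in Section A.2. Lemma A.2 drives the upper bounds, and Lemma A.4 drives the lower bounds.

### A.1 Proofs of main results

**Proof of Theorem 3.1.** Write $\pi$ for the state posterior at $\theta_0$. Let $\Pi_t(x)$ be the law of $X_t$ given $Y_1^n$ and $X_{S_t}=x_{S_t}$, and put $f_t(x)=D\{\Pi_t(x),\mathcal R\}^2\in[0,1]$. For $q\in\mathcal Q(\mathcal R)$, the chain rule and Pinsker's inequality give

$$
\mathrm{KL}(q\|\pi)\ge2\sum_t\mathbb E_qf_t .
$$

The law $\Pi_t(x)$ depends on $x$ only through the nearest index of $S_t$ on each side of $t$. By Lemma A.1(b),

$$
|f_t(x)^{1/2}-f_t(x')^{1/2}|\le\sum_s|\rho|^{|t-s|}|x_s-x'_s| .
$$

Young's convolution inequality then gives $\sum_tf_t(x)\le2\sum_tf_t(x')+C\|x-x'\|^2$. Integrating over an optimal coupling of $\pi$ and $q$, and applying Lemma A.1(a), yields

$$
G_n:=\mathbb E\Big[\sum_tf_t(X)\,\Big|\,Y_1^n\Big]\le C\,\mathrm{KL}(q\|\pi).
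$$

Hence $\Upsilon_n(\theta_0,\mathcal R)\ge cG_n$.

*Mean of $G_n$.* Take $m=\max(8d,m_0)$, with $m_0$ as in Lemma A.4. We may assume $n\ge4m+1$, since otherwise both claims are vacuous for large $C$. In a block of $4m+1$ consecutive indices, consider the index $t$ that is generated first. No index of the block lies in $S_t$, and at least $2m$ of them lie on one side of $t$. Lemma A.4, with time reversed if necessary, gives $\mathbb Ef_t(X)\ge e^{-Cm^2}$. There are $\lfloor n/(4m+1)\rfloor$ disjoint blocks, so $\mathbb EG_n\ge ne^{-Cd^2}$.

*Variance of $G_n$.* For $\ell\ge1$, define $\Pi_t^\ell$ by conditioning also on the states $X_s$ with $1\le s\le n$ and $|s-t|\ge\ell$. Put $f_t^\ell=D(\Pi_t^\ell,\mathcal R)^2$. This variable depends only on the pairs $(X_s,Y_s)$ with $|s-t|\le\ell$.

Given $Y_1^n$ and $X_{S_t}$, the law $\Pi_t^\ell$ is a function of $X_{t-\ell}$ and $X_{t+\ell}$. It is $|\rho|^\ell$-Lipschitz in each for $W_1$, and its conditional average is $\Pi_t(X)$. Therefore $\mathbb E|f_t(X)-f_t^\ell|\le C|\rho|^\ell$.

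The maximal correlation of a Gaussian pair is its absolute correlation. By the Markov property, functions of two blocks at distance $j$ thus have correlation at most $|\rho|^j$ in absolute value. Taking $\ell=\lfloor|s-t|/3\rfloor$ when $|s-t|\ge3$ gives

$$
|\mathrm{Cov}\{f_s(X),f_t(X)\}|\le C|\rho|^{|s-t|/3}.
$$

Hence $\mathrm{Var}(G_n)\le\mathrm{Var}\{\sum_tf_t(X)\}\le Cn$, and Chebyshev's inequality completes the proof. ∎

**Proof of Theorem 3.2.** Put $e_t(\xi)=\inf_{r\in\mathcal R}\mathrm{KL}\{r\|\pi_t(\cdot|\xi)\}$. Changing $\xi$ tilts $\pi_t$ exponentially, so for fixed $r$ the divergence is continuous in $\xi$ or identically infinite. The infimum can therefore be taken over a countable subclass, and near-minimizers can be chosen measurably. By the chain rule, it suffices to control the $e_t$.

*Part (i).* For $t\le k$ we have $e_t=0$. Fix $t>k$ and $\xi$, and write $\pi_t=\pi_t(\cdot|\xi)$. Consider the log-concave chain $(X_{t-k},\dots,X_t)$ given $y_1^t$ and $\xi$. Let $\nu$ be the law of $X_{t-k}$, and let $P$ be the kernel from $X_{t-k}$ to $X_t$. Then

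$$
P(a,\cdot)=\Lambda_\theta(a,z_{t-k+1}^t,\xi),\qquad \nu P=\pi_t .
$$

The operator $P:L^2(\pi_t)\to L^2(\nu)$ is a product of $k$ operators of the kind in Lemma A.2. Horn's (1950) inequality states that $\prod_{i\le j}s_i(AB)\le\prod_{i\le j}s_i(A)s_i(B)$ for the decreasingly ordered singular values of compact operators. It gives $s_j(P)^j\le\prod_{i\le j}(Ce^{-ci})^k$, so that $s_j(P)\le(Ce^{-cj/2})^k$. Consequently

$$
\sum_{j>k-2}s_j(P)^2\le Ce^{-ck^2}=:\delta_k .
$$

Let $h_a$ be the density of $P(a,\cdot)$ with respect to $\pi_t$. Since $P$ is Hilbert–Schmidt, $h_a\in L^2(\pi_t)$ for $\nu$-almost every $a$. Let $J$ be the orthogonal projection in $L^2(\pi_t)$ onto the first $k-2$ singular vectors, and put $T(a)=\|h_a-Jh_a\|^2$. Then $\int T\,d\nu\le\delta_k$.

For $B\in(0,\infty]$, let $\nu_B$ be $\nu$ conditioned on $[-B,B]$, and put $\zeta=\nu(|a|>B)$. Richter's (1957) theorem states that the integrals of $k$ integrable functions can be matched by a positive measure with at most $k$ atoms, located in any prescribed set of full measure. Apply it to $\nu_B$ with the functions $1$, $T$ and the $k-2$ coordinates of $Jh_a$. We obtain a probability measure $\nu'$ with at most $k$ atoms in $[-B,B]$. By orthogonality and Jensen's inequality,

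$$
\Big\|\int h_a\,d\nu'\Big\|^2\le\Big\|J\int h_a\,d\nu_B\Big\|^2+\int T\,d\nu_B\le\frac{1+\delta_k}{1-\zeta}.
$$

The last step uses that $\int h_a\,d\nu_B$ is a probability density with respect to $\pi_t$ bounded by $1/(1-\zeta)$. Since $\mathrm{KL}\le\log(1+\chi^2)$,

$$
\mathrm{KL}(\nu'P\,\|\,\pi_t)\le\delta_k-\log(1-\zeta). \tag{4}
$$

The law $\nu'P$ has the form (3). Taking $B=\infty$ proves (i).

*Part (ii).* Let $B=e^{k^2}$. Let $\mathcal R$ consist of the uniform laws on intervals and the members of $\mathcal R_k(\theta_0)$ whose real parameters $a_i,z_j,\xi$ lie in $[-B,B]$.

We first bound the dimension. By Lemma A.1(b), $\Lambda_{\theta_0}(a,z,\xi)$ is 1-Lipschitz in $a$ and in $\xi$ for $W_1$. In the variables $\widetilde X_j=X_j-z_j$, the likelihood (2) is free of $z$ up to a constant factor. The score for $z_j$ is then $-(\Omega\widetilde X)_j$ plus a constant, where $\Omega$ is the tridiagonal prior precision given the endpoints. This score has standard deviation at most $C$, by Lemma A.1(a). A 1-Lipschitz function of a state has standard deviation at most $\sqrt\tau$. By Cauchy–Schwarz, $\Lambda_{\theta_0}$ is therefore $C$-Lipschitz in each $z_j$ for $W_1$.

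It follows that $\mathcal R$ has covering number at most $(2k+2)(CkB/\varepsilon)^{3k}+C/\varepsilon^2$. So it has dimension at most $3k$ for all $k\ge k_0$, with $k_0$ a constant.

The uniform laws ensure that $e_t\le2$. Indeed, let $p$ be a positive log-concave density with maximum $p_{\max}$, and let $L$ be the length of the interval $\{p\ge p_{\max}/e\}$. By concavity of $\log p$, the mass outside this interval is at most $p_{\max}L/e$, so $p_{\max}L\ge1/2$. The uniform law on the interval has divergence from $p$ at most $\log(2e)<2$.

The law $\nu$ has variance at most $\tau$. Its mean is $\mathbb E[X_{t-k}|Y_1^n,X_{t+1}=\xi]$, which is 1-Lipschitz in $\xi$ and hence at most $|\xi|+\mathbb E[|X_{t-k}|+|X_{t+1}|\mid Y_1^n]$ in absolute value. Define

$$
M_t=1+\sum_{j=0}^{k-1}Z_{t-j}^2+\mathbb E[X_{t-k}^2+X_{t+1}^2\mid Y_1^n],
$$

omitting indices outside $\{1,\dots,n\}$. Then $\mathbb EM_t\le Ck$ and $\zeta\le C(\xi^2+M_t)/B^2$.

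If $\xi$ and the last $k$ values of $Z$ lie in $[-B,B]$, use the exact factor when $t\le k$, and use (4) when $t>k$ and $\zeta\le1/2$. In all other cases use a uniform law. This gives

$$
e_t(\xi)\le\min\{2,\ \delta_k+C(\xi^2+M_t)/B^2\}, \tag{5}
$$

with $\xi$ omitted when $t=n$.

Choose kernels within $\min(1,\delta_k)$ of the infima. The resulting $q$ has $\mathrm{KL}(q\|\pi)\le3n$. By Lemma A.1(a),

$$
\sum_t\mathbb E_qx_t^2\le2\sum_t\mathbb E[X_t^2|Y_1^n]+Cn .
$$

Summing (5) and taking expectations yields $\mathbb E\Upsilon_n\le n(2\delta_k+Ck/B^2)\le Cne^{-ck^2}$. Take $k=\lfloor d/3\rfloor$ if $d\ge3k_0$, and use the uniform laws alone otherwise. ∎

**Proof of Corollary 4.1.** Sufficiency in (i) and (ii) follows from Theorem 3.2(ii) and Markov's inequality. Necessity in (i) follows from Theorem 3.1 along any subsequence on which $d_n$ is bounded.

For (ii), let $C$ be the constant of Theorem 3.1, and suppose that $Cd_n^2\le\gamma'\log n$ along a subsequence, with $\gamma'<\gamma$. Then the gap is at least $n^{1-\gamma'}$ with probability at least $1-n^{\gamma'-1}\to1$, so it is not $O_p(n^{1-\gamma})$.

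For (iii), Theorem 3.2(i) gives $0\le\Upsilon_n(\theta,\mathcal R)\le1/n$ on $\Theta$. Hence $\widehat q(\theta|y_1^n)\ge e^{-1/n}\pi(\theta|y_1^n)$, which implies the claim. ∎

**Proof of Theorem 4.1.** Write $Z_{n+1}=\rho X_n+N$, where $N=\sigma\eta_{n+1}+\log(u_{n+1}^2/2)$. Since $\omega(\rho x+N)\le2\rho^{-2}(1+N^2)\omega(x)$, a change of variables gives $D(r^+,r'^+)\le CD(r,r')$. The class $\mathcal R\cup\{r^+:r\in\mathcal R\}$ therefore has dimension at most $Cd$.

Apply Lemma A.4 to this class, with $t=n$ and $S=\emptyset$. Part (i) follows because $\mathrm{TV}\ge D^2$ and $\mathrm{KL}\ge2D^2$. Part (ii) follows from (5) at $t=n$, Pinsker's inequality, and $\mathrm{TV}(r^+,\pi_n^+)\le\mathrm{TV}(r,\pi_n)$. ∎

### A.2 Additional lemmas

A density $p$ is $\alpha$-strongly log-concave if $p(x)e^{\alpha\|x\|^2/2}$ is log-concave. We use two standard facts about such densities. First, $W_2^2(q,p)\le(2/\alpha)\mathrm{KL}(q\|p)$ for every $q$ (Otto and Villani, 2000). Second, on $\mathbb R$, the variance is at most $1/\alpha$ and $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2/(2\alpha)}$.

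**Lemma A.1.** *Every log-concave chain $p$ has the following properties.*

*(a) Each state is $1/\tau$-strongly log-concave, and $W_2^2(q,p)\le C\,\mathrm{KL}(q\|p)$ for every $q$.*

*(b) The law of $X_t$ given $X_s=x$ is $|\rho|^{|t-s|}$-Lipschitz in $x$ for $W_1$.*

*(c) Tilting by $\exp(\sum_sb_sX_s)$ changes each mean by at most $C\max_s|b_s|$.*

*Proof.* A single state is a log-concave chain of length one, which gives the first claim in (a). By Gershgorin's theorem, the prior precision has eigenvalues at least $(1-|\rho|)^2/\sigma^2$, which gives the second.

In either time direction, the one-step kernel has density proportional to $e^{\rho xx'/\sigma^2}g(x')$, with $g$ being $\sigma^{-2}$-strongly log-concave. It is stochastically monotone in $x$, so $W_1$ distances equal absolute differences of means. The derivative of the mean is $\rho\sigma^{-2}$ times the variance, and is thus at most $|\rho|$ in absolute value. Composing kernels proves (b).

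Parts (a) and (b) give $|\mathrm{Cov}(X_s,X_t)|\le\tau|\rho|^{|t-s|}$. This holds along the whole path of tilts, and differentiating the means along that path proves (c). ∎

**Lemma A.2.** *Let $X,X'$ be adjacent states of a log-concave chain with $|\rho|\le\bar\rho<1$. Let $Pf(x)=\mathbb E[f(X')|X=x]$ act between the $L^2$ spaces of the marginals. Then $s_i(P)\le Ce^{-ci}$, with $c,C$ depending only on $\bar\rho$.*

*Proof.* Rescale so that $\sigma=1$. The joint density is proportional to $g(x)g'(x')e^{\rho xx'}$, where $g$ and $g'$ denote two 1-strongly log-concave probability densities.

Both conditional mean maps are $|\rho|$-Lipschitz, so there is a point at which each coordinate equals its conditional mean given the other. Translate this point to the origin, absorbing linear terms into $g$ and $g'$. Then $g$ and $g'$ have mean zero. Each conditional mean is at most $|\rho|$ times the conditioning value in absolute value.

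The operator $P$ is unitarily equivalent to the integral operator on $L^2(\mathbb R)$ with kernel

$$
\left\{\frac{g(x)g'(x')}{A(x)A'(x')}\right\}^{1/2}e^{\rho xx'},
$$

where $A(x)=\int e^{\rho xx'}g'(x')\,dx'$ and $A'(x')=\int e^{\rho xx'}g(x)\,dx$. By Jensen's inequality, $A,A'\ge1$.

Fix $j\ge1$ and let $R^2=j/(8e)$. On $|x|\le R$, expand the exponential in its power series. Term $i$ has rank one. Since $\int x'^{2i}g'(x')\,dx'\le2^{i+1}i!$, its norm for $i\ge j$ is at most

$$
R^i(2^{i+1}i!)^{1/2}/i!\le\sqrt2\,(2eR^2/i)^{i/2}\le\sqrt2\,2^{-i}.
$$

Thus $1_{\{|x|\le R\}}P$ is within $3\cdot2^{-j}$ of an operator of rank at most $j$.

For the remaining part, let $w(x)=\cosh(sx)$ with $s>0$. In either direction, the conditional expectation of $w$ given the value $x$ is at most $e^{s^2/2}\cosh(s\rho x)$. This is always at most $e^{s^2/2}w(x)$. For $|x|>R$ it is at most $2e^{s^2/2-s(1-|\rho|)R}w(x)$. By Cauchy–Schwarz, $(Pf)^2\le Pw\cdot P(f^2/w)$, so

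$$
\mathbb E\big[1_{\{|X|>R\}}(Pf)(X)^2\big]\le2e^{s^2/2-s(1-|\rho|)R}\,\mathbb E\Big[\frac{w(X)f(X')^2}{w(X')}\Big]\le2e^{s^2-s(1-|\rho|)R}\,\mathbb Ef(X')^2 .
$$

Taking $s=(1-|\rho|)R/2$ gives

$$
s_{j+1}(P)\le3\cdot2^{-j}+\sqrt2\exp\{-(1-\bar\rho)^2j/(64e)\}.
$$

Together with $s_1(P)=1$, this proves the lemma. ∎

**Lemma A.3.** *Let $r,r'$ be $1/\tau$-strongly log-concave, with means bounded by $C_0$ in absolute value. There is a constant $C$, depending on $\theta_0$ and $C_0$, such that for $1\le i\le m$,*

$$
\Big|\int x^i\,d(r-r')\Big|\le(Cm)^m\min\{D(r,r'),D(r^+,r'^+)\}^{1/2}.
$$

*Proof.* Let $N$ be as in the proof of Theorem 4.1. Its moment generating function is $e^{\sigma^2s^2/2}\Gamma(1/2+s)/\Gamma(1/2)$, which is analytic and nonzero for $|s|<1/2$. Define polynomials $A_i$ by

$$
\sum_{i\ge0}A_i(x)s^i/i!=e^{sx}/\mathbb Ee^{sN},
$$

so that $\mathbb EA_i(x+N)=x^i$.

The difference of moments is the difference of the integrals of a polynomial $f$. We take $f(x)=x^i$ for the pair $(r,r')$, and $f=\rho^{-i}A_i$ for the pair $(r^+,r'^+)$. In both cases, Cauchy's estimate on $|s|=1/8$ gives $|f'(x)|\le(Cm)^me^{|x|/8}$. In both cases, exponential moments show that the difference $\Delta F$ of the distribution functions satisfies $|\Delta F(x)|\le Ce^{-|x|/3}$. Integration by parts and Cauchy–Schwarz bound the difference of integrals by

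$$
\Big(\int|\Delta F|\,\omega\Big)^{1/2}\Big(\int (f')^2|\Delta F|/\omega\Big)^{1/2}\le(Cm)^mD^{1/2}.\qquad∎
$$

**Lemma A.4.** *There are constants $m_0$ and $C$ with the following property. Let $\mathcal R$ have dimension at most $d$, let $m\ge\max(8d,m_0)$, and let $2m<t\le n$. Let $S\subset\{1,\dots,n\}$ be disjoint from $\{t-2m,\dots,t\}$, and let $\Pi$ be the law of $X_t$ given $Y_1^n$ and $X_S$. Then*

$$
\mathbb E\,D(\Pi,\mathcal R)^2\ge e^{-Cm^2},\qquad\mathbb E\,D(\Pi^+,\mathcal R)^2\ge e^{-Cm^2}.
$$

*Proof.* Put $\delta=e^{-K_1m^2}$. We choose $K_1\ge2$ first, then a second constant $K_2$, and finally $m_0$. In Steps 1–4, the constants $C$, $C_0$ and $C_1$ do not depend on $K_1$ or $K_2$.

*Step 1: conditioning outside a window.* Let $t_+$ be the smallest of $t+2m$, $n+1$ and the elements of $S$ greater than $t$. Put $I=\{t-2m+1,\dots,t_+-1\}$, so that $|I|\le4m$ and $I\cap S=\emptyset$. Let $\mathcal O$ be the $\sigma$-field generated by $X_S$ and the observations in $Y_1^n$ with index outside $I$. Let $X_\partial=(X_{t-2m},X_{t_+})$, with the second coordinate omitted if $t_+=n+1$.

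Given $\mathcal O$ and $X_\partial$, the vector $X_I$ has its Gaussian prior conditional law. By Lemma A.1(b), the regression coefficient of $X_s$ on a boundary state at distance $j$ is at most $|\rho|^j$ in absolute value.

By Markov's inequality, the event $\{\mathbb E[\|X_\partial\|^2|\mathcal O]\le4\tau\}$ has probability at least $1/2$. We work conditionally on $\mathcal O$ on this event, and write $P_{\mathcal O}$ for the conditional law. Under $P_{\mathcal O}$, the states in $I$ and the boundary states not indexed by $S$ form a log-concave chain with means bounded by $C$. Define the tilted laws

$$
dP_*\propto\exp\Big(-\sum_{s\in I}X_s/2\Big)dP_{\mathcal O},\qquad dP_j\propto e^{-X_{t-j}}dP_*\quad(0\le j<m).
$$

By Lemma A.1, under $P_{\mathcal O}$, $P_*$ and each $P_j$, every state of the chain satisfies

$$
\|X_s\|_p\le C\sqrt p,\qquad\|e^{-X_s}\|_p\le e^{Cp}\qquad(p\ge1). \tag{6}
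$$

*Step 2: polynomial approximation.* For $v$ in the cube $\mathcal C=[0,e^{-K_2m}]^I$, put $H=\sum_{s\in I}v_se^{-X_s}$. For $0\le i\le m$, define

$$
U_i(v)=\mathbb E_*[X_t^ie^{-H}],\qquad\widetilde U_i(v)=\mathbb E_*\Big[X_t^i\sum_{\ell=0}^m\frac{(-H)^\ell}{\ell!}\Big].
$$

By (2) and Bayes' rule, the first $m$ moments of $\Pi$ when $V_I=v$ form the vector $\Phi(v)=(U_i/U_0)_{i=1}^m$. Each $\widetilde U_i$ is a polynomial of degree at most $m$. By (6), $|U_i|\le(Cm)^m$ and

$$
|U_i-\widetilde U_i|\le\|X_t^i\|_2\,\|H\|_{2m+2}^{m+1}\le e^{(C-K_2)m^2}.
$$

Also $1\ge U_0\ge1-\mathbb E_*H$. Put $\widetilde\Phi=(\widetilde U_i/\widetilde U_0)_{i=1}^m$. If $K_2-K_1$ is a large enough constant, then throughout $\mathcal C$ we have $U_0\ge3/4$ and

$$
\tfrac12\le\widetilde U_0\le2,\qquad|\Phi_1|\le C_0,\qquad\|\Phi-\widetilde\Phi\|_\infty\le\delta. \tag{7}
$$

*Step 3: a determinant at the origin.* Let $\widetilde U=(\widetilde U_0,\dots,\widetilde U_m)^\top$ and

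$$
\Delta(v)=\det\big[\widetilde U,\ \partial_{v_t}\widetilde U,\ \dots,\ \partial_{v_{t-m+1}}\widetilde U\big].
$$

This polynomial has degree at most $m(m+1)$. The Jacobian of $\widetilde\Phi$ in $(v_t,\dots,v_{t-m+1})$ is $\Delta/\widetilde U_0^{m+1}$. At the origin,

$$
|\Delta(0)|=\prod_{j=0}^{m-1}\mathbb E_*e^{-X_{t-j}}\cdot\big|\det[\mathbb E_jX_t^i]\big|,
$$

where the rows are indexed by $0\le i\le m$ and the columns by $j\in\{*,0,\dots,m-1\}$. The product is at least $e^{-Cm}$, by Jensen's inequality.

Consider the prior given $X_{t_+}$, or the unconditional prior if $t_+=n+1$. Under it, $X_t,X_{t-1},\dots$ is an AR(1) sequence with initial variance $\beta\in[\sigma^2,\tau]$. The covariance of $X_t$ and $X_{t-j}$ is $\beta\rho^j$. Conditioning also on $X_{t-2m}$ subtracts $\beta\rho^{2m}$ times a regression coefficient of size at most one. Hence

$$
|\mathrm{Cov}(X_t,X_{t-j}|X_\partial)-\beta\rho^j|\le\tau|\rho|^{2m}.
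$$

Given $X_\partial$, each tilt preserves the Gaussian covariance and shifts the mean by an amount that does not depend on $X_\partial$. Passing from $P_*$ to $P_j$ shifts the mean of $X_t$ by minus the covariance just estimated. Every boundary state that is not $\mathcal O$-measurable is at distance $2m$ from $t$.

It follows that $X_t$ has, under $P_j$, the law of $G+b_j+E_j$. Here $G$ is Gaussian, independent of $E_j$, and has the same law for every column $j$, while

$$
b_*=0,\qquad b_j=-\beta\rho^j\quad(0\le j<m),\qquad\|E_j\|_p\le C\sqrt p\,|\rho|^{2m}.
$$

Adding $G$ multiplies every column of moments by the same unit lower triangular matrix, so it does not affect the determinant. Take the $E_j$ to be mutually independent. Multilinearity and Vandermonde's formula give

$$
\det[\mathbb E_jX_t^i]=\mathbb E\prod_{j<j'}(b_{j'}-b_j+E_{j'}-E_j).
$$

There are $L=m(m+1)/2$ factors, and $|b_{j'}-b_j|\ge\sigma^2(1-|\rho|)|\rho|^m$ for each. Divide by $\prod_{j<j'}(b_{j'}-b_j)$, expand, and apply Hölder's inequality with exponent $L$. The ratio differs from one by at most

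$$
(1+C\sqrt L\,|\rho|^m)^L-1\le1/2\qquad(m\ge m_0).
$$

Since $\rho\ne0$, we conclude that $|\Delta(0)|\ge e^{-Cm^3}$.

*Step 4: the determinant on most of the cube.* The inequality of Brudnyi and Ganzburg (1973) concerns a polynomial $g$ of degree at most $\ell$, a convex body $\mathcal C\subset\mathbb R^p$, and a subset $E\subset\mathcal C$ of positive volume. It states that

$$
\sup_{\mathcal C}|g|\le(4p|\mathcal C|/|E|)^\ell\sup_E|g|.
$$

Since $|I|\le4m$, the set $\mathcal C_0=\{v\in\mathcal C:|\Delta(v)|\le(64m)^{-m(m+1)}|\Delta(0)|\}$ has relative volume at most $1/4$. By (7) and Step 3, the Jacobian of $\widetilde\Phi$ is at least $e^{-C_1m^3}$ in absolute value on $\mathcal C\setminus\mathcal C_0$. We now fix $K_1=2C_1+2$.

*Step 5: comparison of volumes.* Put $\varepsilon=\delta^3$. Cover $\mathcal R$ by balls of radius $\varepsilon$, numbering at most

$$
(e^{d^2}/\varepsilon)^d\le\delta^{-4d}\le\delta^{-m/2}.
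$$

For each ball, consider the $1/\tau$-strongly log-concave laws $r$, with mean bounded by $C_0$, that lie within $2\varepsilon$ of its centre. For the claim about $\Pi^+$, require instead that $r^+$ lies within $2\varepsilon$ of the centre. By Lemma A.3, the moment vectors of these laws lie in a cube of side $2(Cm)^m\delta^{3/2}\le\delta$.

Enlarge each of these cubes by $\delta$ in every direction, and call their union $\mathcal A$. Its volume is at most $\delta^{-m/2}(3\delta)^m$. By (7), if $V_I=v\in\mathcal C$ and $\widetilde\Phi(v)\notin\mathcal A$, then $\Pi$ (respectively $\Pi^+$) is at distance at least $\varepsilon$ from $\mathcal R$.

Fix all coordinates of $v$ except $v_t,\dots,v_{t-m+1}$. The equation $\widetilde\Phi(v)=\phi$ is the system $\widetilde U_i-\phi_i\widetilde U_0=0$ of $m$ polynomial equations of degree at most $m$. Its solutions in $\mathcal C\setminus\mathcal C_0$ are nondegenerate, so by Bézout's theorem there are at most $m^m$ of them. By the area formula and Fubini's theorem, the set $\{v\in\mathcal C\setminus\mathcal C_0:\widetilde\Phi(v)\in\mathcal A\}$ has relative volume at most

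$$
e^{K_2m^2}\,m^m\,e^{C_1m^3}\,3^m\delta^{m/2}=(3m)^me^{K_2m^2-m^3}\le1/4\qquad(m\ge m_0).
$$

The distance from $\mathcal R$ is therefore at least $\varepsilon$ on at least half of $\mathcal C$.

*Step 6: probability.* By (2), Jensen's inequality and (6), the density of $V_I$ given $\mathcal O$ satisfies, on the interior of $\mathcal C$,

$$
\prod_{s\in I}\frac{v_s^{-1/2}}{\Gamma(1/2)}\cdot\mathbb E_{\mathcal O}\exp\Big(-\sum_{s\in I}X_s/2-H\Big)\ge e^{-Cm}.
$$

The cube has volume at least $e^{-4K_2m^2}$, and the event in Step 1 has probability at least $1/2$. Hence the distance from $\mathcal R$ is at least $e^{-3K_1m^2}$ with probability at least $\tfrac14e^{-4K_2m^2-Cm}$. Both claims follow. ∎
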